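\documentclass{article}
\usepackage[a4paper, total={5.5in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tube}{\mathcal{T}}

\title{Gradient directions suffice in monotone games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized gradient descent ascent (nSGDA) has been proposed as a model of Adam in the training of generative adversarial networks (GANs). It keeps the direction of the gradient of each network, or of each layer, and discards its magnitude. In a game this also discards the relative weights of the players, on which the standard convergence proofs depend. We show that the loss does not affect the exponent of the query complexity. For smooth monotone games with any fixed number of separately normalized blocks, we give a deterministic algorithm that sees only the block directions and reaches gradient norm $\eps$ in $\eps^{-1-o(1)}$ queries, in any dimension. The exponent is optimal even for deterministic algorithms that see full gradients. We also prove that nSGDA itself, with weight decay, converges in the last iterate on all these games at a dimension-free polynomial rate. Both results continue to hold when each player's gradient is multiplied by an unknown positive function of the parameters.
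\end{abstract}

\section{Introduction}

GANs are usually trained with Adam, and it is natural to ask which part of the gradient this optimizer needs. \citet{jelassi2022} studied the question with the grafting technique of \citet{agarwal2020}, which splits an update into a magnitude and a direction. In their experiments, the direction of stochastic gradient descent ascent (SGDA) combined with the magnitude of Adam performs as well as Adam. The same direction with a preset magnitude, which they call nSGDA, does so for some architectures and falls behind on StyleGAN2. They also show that nSGDA learns both modes of a synthetic distribution on which SGDA collapses.

These findings have two possible readings. The sizes of the gradients may contain information that a good optimizer for games cannot do without. Alternatively, the directions may contain everything, and nSGDA may only use them poorly. In convex minimization the second reading is known to be correct. In a game there is a concrete reason to doubt it. The usual analyses add up the players' gradients in an inequality that holds only for the correct relative weights, and normalizing each player separately erases those weights. This leads to the question of the paper: \emph{can a game be solved as fast from the directions of the players' gradients as from the gradients themselves?}

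We answer it for smooth monotone games, the standard class on which optimizers for GANs are designed and compared \citep{gidel2019}. The parameters are split into $N$ blocks, which may be networks, layers or players of a general-sum game. We obtain the following results.

\begin{itemize}[leftmargin=*, itemsep=1pt, topsep=1pt, parsep=1pt]
\item In Section~\ref{sec:nsgda}, we prove that the last iterate of nSGDA with weight decay has gradient norm at most $\eps$ after $O_N(\eps^{-2N}\log(1/\eps))$ steps. All blocks use the same step size, and there is no averaging or extrapolation.
\item In Section~\ref{sec:theory}, we present our main result. For every fixed $N$, block directions suffice to reach gradient norm $\eps$ in $\eps^{-1-o(1)}$ queries. Deterministic methods that see full gradients need $\Omega(\eps^{-1})$ queries.
\item In the same section, we show that smoothness cannot be replaced by a bound on the gradients. In that case no number of direction queries is enough, even with two scalar blocks.
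\end{itemize}

The main idea is to use each direction only to enlarge a subspace. The span of a gradient does not depend on its magnitude, and a misleading direction does no harm once it is part of a subspace in which the game is solved again. Most of the work goes into keeping these subspaces small.

\subsection{Related work}

\textbf{Optimal methods in monotone games.} The extragradient method \citep{korpelevich1976} reaches duality gap $\eps$ in $O(1/\eps)$ steps after averaging \citep{nemirovski2004}. Anchored methods reach gradient norm $\eps$ in $\tilde O(1/\eps)$ steps \citep{diakonikolas2020} and in $O(1/\eps)$ steps \citep{yoon2021}, which is optimal \citep{nemirovsky1992,yoon2021}. These methods use gradient magnitudes. If the whole gradient field is normalized by a single scalar, each query still gives a hyperplane that separates the query from the solutions, as exploited by \citet{solodov1999}. With two or more blocks this hyperplane is not available.

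\textbf{Normalized gradients and ordinal feedback.} Normalized gradient descent minimizes quasi-convex functions \citep{nesterov1984,hazan2015}, and \citet{richtarik2026} obtain near-optimal rates in smooth convex minimization from gradient directions and comparisons. In min-max problems, \citet{gao2026} normalize the gradient of the minimizing player under strong concavity, and \citet{feng2026} analyze the local behavior of Adam. The closest feedback model is that of \citet{barakat2026}, who derives block-normalized gradient play from pairwise preferences and evaluates it through an ordinal notion of regret. We know of no earlier dimension-free rate for general smooth monotone games under block-normalized feedback.

\textbf{Fictitious play.} With weight decay, nSGDA is the Frank--Wolfe method, or generalized fictitious play, on a product of balls \citep{hammond1984,gidel2017}. The decay of the gap along continuous-time best-response dynamics is classical \citep{hofbauer2006}. What Section~\ref{sec:nsgda} adds is a rate in discrete time. It resembles the rate that follows from the proof of \citet{robinson1951}, but its exponent depends on the number of blocks and not on the dimension.

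\textbf{Techniques.} Our algorithm borrows from the double oracle method \citep{mcmahan2003}, from optimization with ball oracles \citep{carmon2020,gruntkowska2025}, and from recursive regularization \citep{allenzhu2018}. We replace the regularizers by constraints, since a regularizer cannot be added to a gradient of unknown size. Lemma~\ref{lem:affine} is a known property of enlargements of monotone operators \citep{burachik1999,monteiro2010}, and the determinant argument in Appendix~\ref{app:base} is standard for linear bandits \citep{abbasi2011}.

\subsection{Background}

\textbf{Monotone games.} The parameters are $z=(z_1,\dots,z_N)\in E=\R^{d_1}\times\dots\times\R^{d_N}$. Each block belongs to a player, and $F_i(z)\in\R^{d_i}$ is the gradient of that player's loss with respect to $z_i$. We write $F=(F_1,\dots,F_N)$, and all norms are Euclidean.

\begin{assumption}[Game structure]\label{ass:game}
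The field $F\colon E\to E$ is $L$-Lipschitz and monotone, i.e.\ $\ip{F(z)-F(w)}{z-w}\ge0$ for all $z,w\in E$. It has a zero $z^*$ with $\|z^*\|\le R$.
\end{assumption}

A smooth convex-concave problem $\min_x\max_y f(x,y)$ with a saddle point gives such a field, $F=(\nabla_xf,-\nabla_yf)$. Global normalization corresponds to the $N=2$ blocks $x$ and $y$. Layer-wise normalization splits them further.

\textbf{Block directions.} We define
\[
n(z)=(n_1(z),\dots,n_N(z)),\qquad n_i(z)=\frac{F_i(z)}{\|F_i(z)\|},
\]
with $n_i(z)=0$ when $F_i(z)=0$. Gradients are exact throughout the paper. Monotonicity gives $\ip{F(z)}{z-z^*}\ge0$, but the same inequality fails for $n$. For $f(x,y)=xy$ we have $F(x,y)=(y,-x)$ and $z^*=0$, and at $z=(1,2)$ we get $\ip{n(z)}{z-z^*}=-1$.

\section{nSGDA as a solver for monotone games}\label{sec:nsgda}

We start with the simplest method that uses only directions. On $f(x,y)=xy$, the flow $\dot z=-n(z)$ conserves $|x|+|y|$, so some damping is needed. Weight decay provides it:
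\begin{equation}\label{eq:nsgda}
z^{(0)}=0,\qquad z^{(t+1)}=(1-\gamma)z^{(t)}-2R\gamma\, n(z^{(t)}).
\end{equation}

\begin{theorem}[Last iterate of nSGDA]\label{thm:nsgda}
Let Assumption~\ref{ass:game} hold, let $K\ge2$ be an integer, and run \eqref{eq:nsgda} with $\gamma=K^{-2N}$. For every $t\ge0$,
\[
\|F(z^{(t)})\|\le LR\Big(\frac{32N^{3/2}}{K}+16N e^{1-\gamma t}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:nsgda}. It compares the current iterate with the iterate $m$ steps earlier. Over this window, a block with a large gradient hardly changes direction, and a block with a small gradient hardly matters. Only gradients of intermediate size cause an error, and among $N+1$ well-separated window lengths there is one for which no block is intermediate.

Taking $K$ of order $N^{3/2}/\eps$ gives $\|F(z^{(t)})\|\le\eps LR$ after $O_N(\eps^{-2N}\log(1/\eps))$ steps. This is far from the $O(1/\eps)$ steps that full gradients allow, and the exponent grows with every layer. We next show that the missing magnitudes do not force this loss.

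\section{Why are directions enough for the optimal rate?}\label{sec:theory}

\paragraph{Notation} The symbols $c_N$ and $O_N(\cdot)$ denote and hide constants that depend only on $N$. They may change from line to line. In particular, they never depend on $d_1,\dots,d_N$.

\subsection{Setting}

A \emph{direction method} is a deterministic algorithm that knows the block structure, the radius $R$ and the target accuracy. It may query any $z\in E$, and it receives $n(z)$. It sees neither loss values nor gradient norms. Its cost is the number of queries.

The benchmark is the lower bound of \citet{nemirovsky1992} and \citet{yoon2021}. In sufficiently high dimension, every deterministic algorithm that evaluates $F$ needs $\Omega(1/\eps)$ evaluations to guarantee $\|F(z)\|\le\eps LR$, even on biaffine zero-sum games. Since $n(z)$ can be computed from $F(z)$, the bound also applies to direction methods.

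\subsection{Main results}

\begin{theorem}[Directions attain the optimal exponent]\label{thm:main}
For every $N\ge1$ and $\eps\in(0,1/16]$, there is a direction method that, on every game satisfying Assumption~\ref{ass:game}, returns a point $z$ with $\|F(z)\|\le\eps LR$ after at most
\[
\frac1\eps\,\exp\Big(c_N\sqrt{\log(1/\eps)\,\log\log(1/\eps)}\Big)=\eps^{-1-o(1)}
\]
queries.
\end{theorem}

The proof occupies Appendices~\ref{app:technical}--\ref{app:final}. A direction method behaves identically on all games with the same directions, so the theorem also applies to many games that are neither monotone nor smooth.

\begin{corollary}[Unknown rescaling of the players]\label{cor:ordinal}
Let $F$ satisfy Assumption~\ref{ass:game}, and suppose that the actual gradients of the players are $\lambda_i(z)F_i(z)$ for arbitrary unknown functions $\lambda_i>0$. The guarantees on $\|F\|$ in Theorems~\ref{thm:nsgda} and~\ref{thm:main} are unchanged. If $F$ is also $\mu$-strongly monotone and a bound $\kappa\ge \max\{L/\mu,8\}$ is known, then for $\delta\le R/2$ a direction method finds $z$ with $\|z-z^*\|\le\delta$ in $\kappa^{1+o(1)}\log(R/\delta)$ queries.
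\end{corollary}

\begin{proof}
The factors $\lambda_i$ do not change $n$. For the second claim, Theorem~\ref{thm:main} with $\eps=1/(2\kappa)$ gives $\|z-z^*\|\le\|F(z)\|/\mu\le R/2$. Move the origin to $z$, halve $R$ and repeat.
\end{proof}

Such factors arise when each player passes its loss through its own increasing function. For example, in the Dirac-GAN of \citet{mescheder2018}, the saturating and non-saturating losses both have the directions of the bilinear field $F(\theta,w)=(-w,\theta)$. The guarantees therefore do not depend on how strongly the sigmoid saturates.

The smoothness of the underlying field $F$ is essential. The next statement, proved in Appendix~\ref{app:nonsmooth}, concerns a single loss with two scalar layers. With full gradients, a constant number of projected gradient steps would beat the stated error.

\begin{proposition}[Bounded gradients are not enough]\label{prop:nonsmooth}
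Let $N=2$ and $d_1=d_2=1$. For every $T$ and every direction method that makes at most $T$ queries and returns a point $z\in[-1,1]^2$, there is a convex $C^1$ function $f$, with partial derivatives bounded by $3/2$, such that on $F=\nabla f$ we have $f(z)\ge\min_{[-1,1]^2}f+3/4$.
\end{proposition}

\subsection*{How does the algorithm avoid the magnitudes?}

Take $L=1$. The algorithm solves games restricted to \emph{tubes}, which consist of the points within distance $r$ of a subspace of small dimension $k$. Accuracy on a set $P$ is measured by the gap $\max_{w\in P}\ip{F(z)}{z-w}$. The construction has three parts.

\textbf{Part 1: small dimension} (Appendix~\ref{app:low}). When all blocks but one are in equilibrium, the direction of the remaining block gives a valid cutting plane. By induction on the number of blocks, a game of dimension $k$ is solved to gap $\eta$ with a number of queries that is polynomial in $k$ and $\log(1/\eta)$. The degree grows with $N$, so we must keep $k=\eps^{-o(1)}$.

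\textbf{Part 2: one tube} (Appendix~\ref{app:base}). We solve the game in a subspace, add the observed directions to the subspace, and repeat. Monotonicity is nearly tight between these solutions, which forces $F$ to be nearly affine on their convex hull. Since the tube has few long directions, a new solution is soon close to an affine combination of earlier ones. Its gradient then lies almost in the known subspace. This gives a gap of order $r^2$, up to a factor $k$ and logarithms.

\textbf{Part 3: recursion} (Appendix~\ref{app:step}). Suppose that we can reach gap $ar^2$ on tubes of radius $r$. Inside a wide tube, we solve the game on a sequence of thin tubes. After each solve we add to the subspace, for each block, the direction in which that block would leave the thin tube. These directions are orthogonal, so any fixed deviation can exploit only a few of them. After $O(NC)$ solves we have reduced $a$ by a factor of about $C/\log C$. The enlarged subspace is then discarded, so dimensions add along the recursion while the gains multiply.

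\section{Conclusion}

For smooth monotone games with a fixed number of blocks, the directions that nSGDA observes are enough to attain the optimal exponent of first-order methods. On this class, any polynomial advantage of an optimizer that reads gradient magnitudes can be matched by one that does not. The simplest direction method, nSGDA with weight decay, already converges in the last iterate.

The results have several limitations. Monotone games include neither deep GANs nor the two-mode model of \citet{jelassi2022}. The algorithm of Theorem~\ref{thm:main} uses exact directions and has large constants, so it is a bound on query complexity and not a practical optimizer. We do not know whether its subpolynomial overhead can be removed, or whether the exponent $2N$ is necessary for nSGDA. Our bounds are at least exponential in $N$. Whether $\mathrm{poly}(N,1/\eps)$ queries suffice is open, and this is the relevant question for coordinate-wise sign methods.

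\appendix

\section{Technical statements}\label{app:technical}

\subsection{Setting}

Let $B=\{z\in E:\|z_i\|\le1\text{ for all }i\}$. For a nonempty compact convex set $P\subseteq B$, define
\[
\gap_P(z)=\max_{w\in P}\ip{F(z)}{z-w}.
\]
Appendices~\ref{app:notation}--\ref{app:nsgda} use only the following assumption. It does not require $F$ to have a zero, so it also covers games constrained to $B$.

\begin{assumption}[Normalized game]\label{ass:norm}
The field $F\colon E\to E$ is monotone and $1$-Lipschitz, and $\|F(0)\|\le1$.
\end{assumption}

The set $B$ has diameter at most $2\sqrt N$, and $\|F\|\le2\sqrt N$ on $B$. It follows that on $B$ the function $\gap_P$ is at most $4N$ and is $4\sqrt N$-Lipschitz.

\subsection{Main results}

\begin{theorem}\label{thm:main_tech}
For $\eps\in(0,1/16]$, there is a direction method that, under Assumption~\ref{ass:norm}, returns $z\in B$ with $\gap_B(z)\le\eps$ after at most $\eps^{-1}\exp\big(c_N\sqrt{\log(1/\eps)\log\log(1/\eps)}\big)$ queries.
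\end{theorem}

\begin{theorem}\label{thm:nsgda_tech}
Let Assumption~\ref{ass:norm} hold, let $K\ge2$ be an integer, and let $\gamma=K^{-2N}$. If $z^{(0)}\in B$ and $z^{(t+1)}=(1-\gamma)z^{(t)}-\gamma n(z^{(t)})$, then for all $t\ge0$,
\[
\gap_B(z^{(t)})\le 8N^{3/2}/K+4Ne^{1-\gamma t}.
\]
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:nsgda} and~\ref{thm:main} from these statements]
Replace $F$ by the field $z\mapsto F(2Rz)/(2LR)$. The new field satisfies Assumption~\ref{ass:norm} and has a zero $z^*$ with $\|z^*\|\le1/2$. The point $z^*-n(z)/2$ lies in $B$, so by monotonicity
\[
\gap_B(z)\ge\ip{F(z)}{z-z^*}+\tfrac12\textstyle\sum_i\|F_i(z)\|\ge\tfrac12\|F(z)\|.
\]
The original field at $2Rz$ therefore has norm at most $4LR\gap_B(z)$. Apply Theorem~\ref{thm:nsgda_tech}, and apply Theorem~\ref{thm:main_tech} with accuracy $\eps/4$.
\end{proof}

\section{Notations}\label{app:notation}

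\paragraph{Subspaces.} A \emph{subspace} always means a product $U=U_1\times\dots\times U_N$ of linear subspaces $U_i\subseteq\R^{d_i}$. Its \emph{rank} is $\max_i\dim U_i$. We write $\Pi_U$ for the orthogonal projection onto $U$, and $\Pi_U^\perp=I-\Pi_U$. Both act block by block. The smallest subspace containing $U$ and points $p,q$ is denoted by $U+[p,q]$, and similarly for $U+[p]$. Each added point raises the rank by at most one. Note that $F(z)\in U+[n(z)]$, whatever the magnitudes of the blocks of $F(z)$.

\paragraph{Tubes and cells.} For $r>0$, let
\[
\Tube(U,r)=\{z\in E:\|(\Pi_U^\perp z)_i\|\le r\text{ for all }i\}.
\]
Thus $B=\Tube(\{0\},1)$. A \emph{$U$-cell} is the intersection of $B$ with finitely many tubes $\Tube(U',r')$ such that $U'\subseteq U$. It is a product of compact convex sets and contains $0$. If $V\supseteq U$, then every $U$-cell $P$ is a $V$-cell, and
\begin{equation}\label{eq:proj}
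\Pi_VP\subseteq P,
\end{equation}
because $\Pi_{U'}^\perp\Pi_V=\Pi_V\Pi_{U'}^\perp$ whenever $U'\subseteq V$.

\paragraph{Instances.} An \emph{instance} is a triple $(P,U,r)$, known to the algorithm, in which $0<r\le1$ and $P$ is a $U$-cell contained in $\Tube(U,r)$. Its rank is the rank of $U$ and its radius is $r$. To \emph{solve it with quality $a$} is to return $z\in P$ with $\gap_P(z)\le ar^2$. Theorem~\ref{thm:main_tech} asks us to solve $(B,\{0\},1)$ with quality $\eps$.

\paragraph{Covers.} A set $Z$ \emph{$\delta$-covers} a set $P$ if for every $w\in P$ there is $p\in Z$ with $\ip{F(w)}{p-w}\le\delta$. By monotonicity, it suffices to have $\ip{F(p)}{p-w}\le\delta$.

\section{Critical lemmas}

The first lemma allows us to shrink the domain toward a cover.

\begin{lemma}\label{lem:shrink}
Let $P'\subseteq P\subseteq B$ be nonempty compact convex sets and let $\theta\in(0,1)$. Suppose that $Z$ $\delta$-covers $P$ and that $(1-\theta)Z+\theta P\subseteq P'$. Then for every $z\in P'$,
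\[
\theta\gap_P(z)\le\gap_{P'}(z)+(1-\theta)\delta.
\]
\end{lemma}

\begin{proof}
Choose $p\in Z$ with $\ip{F(z)}{p-z}\le\delta$, and let $q\in P$ attain the maximum in $\gap_P(z)$. Since $(1-\theta)p+\theta q\in P'$,
\[
\gap_{P'}(z)\ge(1-\theta)\ip{F(z)}{z-p}+\theta\ip{F(z)}{z-q}\ge-(1-\theta)\delta+\theta\gap_P(z).\qedhere
\]
\end{proof}

The second says that $F$ is nearly affine where monotonicity is nearly tight.

\begin{lemma}\label{lem:affine}
Let finitely many points $z^{(j)}$ satisfy $\ip{F(z^{(j)})-F(z^{(l)})}{z^{(j)}-z^{(l)}}\le\Delta$ for all $j,l$. For any weights $\alpha_j\ge0$ with sum one,
\[
\Big\|F\Big(\sum_j\alpha_jz^{(j)}\Big)-\sum_j\alpha_jF(z^{(j)})\Big\|\le\sqrt{2\Delta}.
\]
\end{lemma}

\begin{proof}
Let $\bar z=\sum_j\alpha_jz^{(j)}$, $\bar v=\sum_j\alpha_jF(z^{(j)})$ and $\xi=F(\bar z)-\bar v$. For every $w\in E$,
\begin{align*}
0&\le\sum_j\alpha_j\ip{F(w)-F(z^{(j)})}{w-z^{(j)}}\\
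&=\ip{F(w)-\bar v}{w-\bar z}+\frac12\sum_{j,l}\alpha_j\alpha_l\ip{F(z^{(j)})-F(z^{(l)})}{z^{(j)}-z^{(l)}}.
\end{align*}
The last term is at most $\Delta/2$. For $w=\bar z-\xi/2$, the Lipschitz bound shows that the first term is at most $-\|\xi\|^2/2+\|\xi\|^2/4$. Hence $\|\xi\|^2\le2\Delta$.
\end{proof}

\section{Games of small dimension}\label{app:low}

We use two classical facts. A closed halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume \citep{grunbaum1960}. For a continuous field, every nonempty compact convex set $P$ contains a point $z$ with $\gap_P(z)=0$ \citep{hartman1966}.

\begin{proposition}\label{prop:low}
Let $P=P_1\times\dots\times P_N\subseteq B$, where each $P_i$ is nonempty, compact and convex, with affine dimension at most $k$, and $k\ge1$. For $\eta\in(0,1/2]$, a direction method finds $z\in P$ with $\gap_P(z)\le\eta$ in at most $(k+\log(1/\eta))^{c_N}$ queries.
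\end{proposition}

\begin{proof}
We use induction on the number $m$ of factors that are not single points. For $m=0$ no query is needed. For $m\ge1$, set
\[
\theta=\frac{\eta}{18Nk},\qquad\delta=\theta^{Nk+1},\qquad\delta'=3\sqrt N\delta,\qquad T=\lceil3k\log(2/\delta)\rceil.
\]
Fix a factor $P_i$ that is not a point and a unit vector $u\in\R^{d_i}$.

\paragraph{Step 1: a slice covers one of its two sides.} Let $c$ be a value of $\ip{u}{\cdot}$ on $P_i$, and let $H_1=H=\{x\in P_i:\ip ux=c\}$. We run the center-of-gravity method \citep{levin1965,newman1965} on $H$. For $t=1,\dots,T$, let $x^{(t)}$ be the centroid of $H_t$ in its affine hull. Replace the $i$th factor of $P$ by $\{x^{(t)}\}$, and use the induction hypothesis to find a point $z^{(t)}$ of this set with gap at most $\delta$ on it. Query $g^{(t)}=n_i(z^{(t)})$ and put
\[
H_{t+1}=\{x\in H_t:\ip{g^{(t)}}{x-x^{(t)}}\le0\}.
\]

We claim that the convex set
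\[
W=\{x\in P_i:\ip{g^{(t)}}{x^{(t)}-x}>\delta\text{ for all }t\le T\}
\]
does not meet $H$. Suppose that $x\in W\cap H$. Then no $\ip{g^{(t)}}{\cdot}$ is constant on $H$, so $\vol(H_{T+1})\le(1-1/e)^T\vol(H)$, with volumes taken in the affine hull of $H$. Since $H$ has diameter at most $2$, the set $H_{T+1}$ contains $x+\frac\delta2(H-x)$. This gives $(\delta/2)^k\le(1-1/e)^T$, which contradicts the choice of $T$ because $1-1/e<e^{-1/3}$.

By convexity, $W$ misses at least one of the halfspaces $\{\ip ux\le c\}$ and $\{\ip ux\ge c\}$. The algorithm knows $W$, so it can name such a halfspace. If $w\in P$ and $w_i$ lies in it, then $\ip{g^{(t)}}{x^{(t)}-w_i}\le\delta$ for some $t$, and
\[
\ip{F(z^{(t)})}{z^{(t)}-w}\le\delta+\|F_i(z^{(t)})\|\,\delta\le\delta'.
\]
Here the first $\delta$ bounds the contribution of the other blocks. Thus the slice $\{z\in P:\ip u{z_i}=c\}$ $\delta'$-covers the part of $P$ on the named side.

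\paragraph{Step 2: a thin slab covers $P$.} We maintain an interval $[c_-,c_+]$ such that the slice at $c_-$ $\delta'$-covers $\{w\in P:\ip u{w_i}\le c_-\}$ and the slice at $c_+$ $\delta'$-covers $\{w\in P:\ip u{w_i}\ge c_+\}$. Initially the interval is the range of $\ip u\cdot$ on $P_i$. The property then holds because every point covers itself. Step~1 at the midpoint lets us halve the interval. After $\lceil\log_2(2/\delta)\rceil$ halvings its length is at most $\delta$, and
\[
Z=\{z\in P:c_-\le\ip u{z_i}\le c_+\}
\]
$\delta'$-covers $P$. The set $P'=(1-\theta)Z+\theta P$ is a product of compact convex sets contained in $P$. It has the same affine hull as $P$, and its $i$th factor has width at most $\delta+2\theta\le3\theta$ in direction $u$. By Lemma~\ref{lem:shrink},
\begin{equation}\label{eq:slab}
\gap_P(z)\le\big(\gap_{P'}(z)+\delta'\big)/\theta\qquad\text{for }z\in P'.
\end{equation}

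\paragraph{Step 3: all coordinates.} For each factor, choose an orthonormal basis of the linear space parallel to its affine hull. Apply Step~2 to each of these at most $Nk$ vectors in turn, replacing the current set by $P'$ each time. The final set $P^\circ$ has diameter at most $3\theta\sqrt{Nk}$. The algorithm returns any $z\in P^\circ$.

There is $z^\circ\in P^\circ$ with $\gap_{P^\circ}(z^\circ)=0$. Iterating \eqref{eq:slab} gives $\gap_P(z^\circ)\le2\delta'\theta^{-Nk}=6\sqrt N\theta$ for the original set $P$. Since $\gap_P$ is $4\sqrt N$-Lipschitz,
\[
\gap_P(z)\le6\sqrt N\theta+12N\sqrt k\,\theta\le\eta.
\]

Let $Q_m(\eta)$ bound the number of queries. Then $Q_0=0$ and
\[
Q_m(\eta)\le Nk\,\lceil\log_2(2/\delta)\rceil\,T\,\big(Q_{m-1}(\delta)+1\big),\qquad\log\frac1\delta=(Nk+1)\log\frac{18Nk}\eta.
\]
Applying this recurrence at most $N$ times gives a polynomial in $k$ and $\log(1/\eta)$ whose degree and coefficients depend only on $N$.
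\end{proof}

\section{Base of the induction}\label{app:base}

\begin{proposition}\label{prop:base}
Let $k\ge1$. A direction method solves every instance $(P,U,r)$ of rank at most $k$ with quality $c_Nk\log(2k/r)$, using at most $(k+\log(2/r))^{c_N}$ queries.
\end{proposition}

\begin{proof}
Put $\rho=\sqrt Nr$ and $\eta=r^2/2$. Then $\|\Pi_U^\perp w\|\le\rho$ for every $w\in P$.

\paragraph{Step 1: the rounds.} Let $V^{(1)}=U$. In round $j$, use Proposition~\ref{prop:low} to find $z^{(j)}\in P\cap V^{(j)}$ with $\gap_{P\cap V^{(j)}}(z^{(j)})\le\eta$. Query $n(z^{(j)})$ and set $V^{(j+1)}=V^{(j)}+[n(z^{(j)})]$.

For the analysis, write $F^{(j)}=F(z^{(j)})$ and $\lambda_j=\|\Pi^\perp_{V^{(j)}}F^{(j)}\|$. We have $F^{(j)}\in V^{(j+1)}$. For $w\in P$, the point $\Pi_{V^{(j)}}w$ lies in $P\cap V^{(j)}$ by \eqref{eq:proj}, so
\begin{equation}\label{eq:galerkin}
\ip{F^{(j)}}{z^{(j)}-w}=\ip{F^{(j)}}{z^{(j)}-\Pi_{V^{(j)}}w}-\ip{F^{(j)}}{\Pi^\perp_{V^{(j)}}w}\le\eta+\rho\lambda_j.
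\end{equation}
If $j<l$, then $z^{(j)}\in P\cap V^{(l)}$, so $\ip{F^{(l)}}{z^{(l)}-z^{(j)}}\le\eta$. Adding \eqref{eq:galerkin} with $w=z^{(l)}$ gives
\begin{equation}\label{eq:tight}
\ip{F^{(j)}-F^{(l)}}{z^{(j)}-z^{(l)}}\le\rho^2+\rho\lambda_j\qquad\text{for }j<l.
\end{equation}
By \eqref{eq:galerkin}, it suffices to identify a round in which $\lambda_j$ is small. The algorithm cannot observe $\lambda_j$, so it uses a geometric test.

\paragraph{Step 2: the test.} Let $J$ be a nonempty list of rounds with first element $j_0$, and write $a_j=\Pi_U(z^{(j)}-z^{(j_0)})$. For a round $l$ later than all rounds of $J$, say that $J$ \emph{spans} $l$ if
\[
\Big\|a_l-\sum_{j\in J}\alpha_ja_j\Big\|\le\rho\qquad\text{for some }\alpha\text{ with }\sum_{j\in J}\alpha_j^2\le1.
\]
The empty list spans nothing.

Suppose that a list grows only by rounds that it does not span. We bound its length. Consider the operator $\Sigma=\rho^2I+\sum_{j\in J}a_ja_j^\top$ on $U$, and let $y=\Sigma^{-1}a_l$. Then
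\[
a_l=\rho^2y+\sum_{j\in J}\ip{a_j}{y}a_j,\qquad\rho^2\|y\|^2+\sum_{j\in J}\ip{a_j}y^2=\ip{a_l}{\Sigma^{-1}a_l}.
\]
So if $J$ does not span $l$, then $\ip{a_l}{\Sigma^{-1}a_l}>1$, and appending $l$ at least doubles $\det\Sigma$. We have $\|a_j\|^2\le4N$ and $\dim U\le Nk$. A list of length $m+1$ therefore satisfies $2^m\le(1+4m/r^2)^{Nk}$. Its length is thus at most an integer $M=O_N(k\log(2k/r))$.

\paragraph{Step 3: passing the test reduces $\lambda$.} We claim that if $J$ has length at most $M$ and spans $l$, and $b\ge1$, then
\begin{equation}\label{eq:sqrt}
\lambda_j\le b\rho\text{ for all }j\in J\quad\Longrightarrow\quad\lambda_l\le14\sqrt{Mb}\,\rho.
\end{equation}
Let $\beta_j=\alpha_j$ for $j\ne j_0$, and choose $\beta_{j_0}$ so that $\sum_{j\in J}\beta_j=1$. Then
\[
\Big\|\Pi_U\Big(z^{(l)}-\sum_j\beta_jz^{(j)}\Big)\Big\|\le\rho,\qquad\sum_j|\beta_j|\le1+2\sqrt M.
\]
Split $\beta_j=\beta_j^+-\beta_j^-$ into positive and negative parts, and put $A=\sum_j\beta_j^+=1+\sum_j\beta_j^-$. Then $1\le A\le2\sqrt M$. The points
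\[
p=\frac1A\sum_j\beta_j^+z^{(j)},\qquad q=\frac1A\Big(z^{(l)}+\sum_j\beta_j^-z^{(j)}\Big)
\]
are convex combinations of points of $P$. Hence $\|\Pi_U^\perp(p-q)\|\le2\rho$. Since also $\|\Pi_U(p-q)\|\le\rho$, we get $\|F(p)-F(q)\|\le3\rho$.

In any pair of distinct rounds from $J\cup\{l\}$, the earlier one belongs to $J$. By \eqref{eq:tight}, Lemma~\ref{lem:affine} applies to these rounds with $\Delta=2b\rho^2$. Using it at both $p$ and $q$ gives
\[
\Big\|F^{(l)}-\sum_j\beta_jF^{(j)}\Big\|\le A\big(4\sqrt b\,\rho+3\rho\big)\le14\sqrt{Mb}\,\rho.
\]
The vector $\sum_j\beta_jF^{(j)}$ lies in $V^{(l)}$, which proves \eqref{eq:sqrt}.

\paragraph{Step 4: the stopping rule.} Let $h=\lceil\log_2\log_2(4/r)\rceil$. Keep lists $J_0,\dots,J_{h-1}$, initially empty. After round $l$, append $l$ to the first list that does not span it. If all the lists span $l$, return $z^{(l)}$. By Step~2, there are at most $hM+1$ rounds.

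Define $b_0=2/r$ and $b_{s+1}=14\sqrt{Mb_s}$. All these numbers are at least $1$. Every round has $\lambda_j\le2\sqrt N=b_0\rho$. A round placed in $J_{s+1}$ was spanned by $J_s$ at that time. By \eqref{eq:sqrt} and induction on $s$, every $j\in J_s$ has $\lambda_j\le b_s\rho$, and the returned round has $\lambda_l\le b_h\rho$. Solving the recurrence gives
\[
b_h=196M\Big(\frac{b_0}{196M}\Big)^{2^{-h}}\le392M.
\]
By \eqref{eq:galerkin}, $\gap_P(z^{(l)})\le\eta+392M\rho^2\le393NMr^2$. Each round makes one query and one call to Proposition~\ref{prop:low}, in dimension at most $k+hM$ and with accuracy $r^2/2$. This gives the query bound.
\end{proof}

\section{Induction step}\label{app:step}

\begin{proposition}\label{prop:step}
Let $S\ge1$ be an integer, let $C=2^S$, and let $(P,U,r)$ be an instance of rank at most $k$. Suppose that a method $\mathcal A$ solves with quality $a$ every instance of rank at most $k+6NC$ and radius in $[r/C,r]$. Then $(P,U,r)$ can be solved with quality $a(S+1)/C$, using at most $3NC$ calls to $\mathcal A$ and at most one further query per call.
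\end{proposition}

\begin{proof}
For $s=0,\dots,S$, define
\[
R_s=2^{-s}r,\qquad r_s=2^{-(S+s)/2}r,\qquad\delta_s=ar_s^2,\qquad m_s=N2^{S-s}+1.
\]
Note that $(R_s/r_s)^2=2^{S-s}$ and $R_S=r_S=r/C$.

\paragraph{The algorithm.} We construct instances $(P^{(s)},U^{(s)},R_s)$, starting with $(P,U,r)$ for $s=0$. In stage $s<S$, set $V^{(1)}=U^{(s)}$, and for $j=1,\dots,m_s$ do the following.
\begin{enumerate}[itemsep=1pt]
\item Let $Q^{(j)}=P^{(s)}\cap\Tube(V^{(j)},r_s)$. Call $\mathcal A$ on $(Q^{(j)},V^{(j)},r_s)$ to obtain $z^{(j)}\in Q^{(j)}$ with $\gap_{Q^{(j)}}(z^{(j)})\le\delta_s$.
\item Query $g^{(j)}=n(z^{(j)})$, and let $y^{(j)}$ minimize $\ip{g^{(j)}}{\cdot}$ over $Q^{(j)}$.
\item Set $V^{(j+1)}=V^{(j)}+[z^{(j)},y^{(j)}]$.
\end{enumerate}
End the stage by setting
\[
U^{(s+1)}=V^{(m_s+1)},\qquad P^{(s+1)}=P^{(s)}\cap\Tube(U^{(s+1)},R_{s+1}).
\]
After stage $S-1$, return the output $z$ of $\mathcal A$ on $(P^{(S)},U^{(S)},R_S)$.

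The subspaces only grow, so all these triples are instances. The number of calls is $1+\sum_{s<S}m_s=2NC-2N+S+1\le3NC$. Each call raises the rank by at most two, so $\mathcal A$ is applied only where its guarantee holds.

\paragraph{Each stage produces a cover.} We claim that $Z=\{z^{(1)},\dots,z^{(m_s)}\}$ $\delta_s$-covers $P^{(s)}$. Fix $w\in P^{(s)}$, and call a pair $(j,i)$ \emph{bad} if
\[
\ip{g_i^{(j)}}{w_i}<\ip{g_i^{(j)}}{y_i^{(j)}}.
\]
Let $p^{(j)}=\Pi^\perp_{V^{(j)}}y^{(j)}$, and consider a bad pair. Since $Q^{(j)}$ is a product, $y_i^{(j)}$ minimizes $\ip{g_i^{(j)}}{\cdot}$ over its $i$th factor. For $t\in(0,1]$, the point $y_i^{(j)}+t(w_i-y_i^{(j)})$ has a smaller value and lies in the $i$th factor of $P^{(s)}$. It must therefore violate the tube constraint:
\[
\big\|p_i^{(j)}+t\big((\Pi^\perp_{V^{(j)}}w)_i-p_i^{(j)}\big)\big\|>r_s\ge\|p_i^{(j)}\|.
\]
Letting $t\to0$ gives $\|p_i^{(j)}\|=r_s$. Squaring, dividing by $t$ and letting $t\to0$ then gives $\ip{p_i^{(j)}}{w_i}\ge r_s^2$.

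For fixed $i$, the vectors $p_i^{(j)}$ are pairwise orthogonal, because $p^{(j)}$ belongs to $V^{(j+1)}$ and is orthogonal to $V^{(j)}$, block by block. They are also orthogonal to $U_i^{(s)}$, and $\|(\Pi^\perp_{U^{(s)}}w)_i\|\le R_s$. By Bessel's inequality, at most $(R_s/r_s)^2=2^{S-s}$ indices $j$ form a bad pair with $i$.

Since $m_s>N2^{S-s}$, some $j$ belongs to no bad pair. Each $F_i(z^{(j)})$ is a nonnegative multiple of $g_i^{(j)}$. Whatever these multiples are, we get
\[
\ip{F(z^{(j)})}{z^{(j)}-w}\le\ip{F(z^{(j)})}{z^{(j)}-y^{(j)}}\le\delta_s.
\]
This proves the claim.

\paragraph{The gap of the output.} We have $Z\subseteq P^{(s)}\cap U^{(s+1)}$ and $P^{(s)}\subseteq\Tube(U^{(s+1)},R_s)$. Hence $\frac12Z+\frac12P^{(s)}\subseteq P^{(s+1)}$. The output $z$ lies in every $P^{(s)}$, so Lemma~\ref{lem:shrink} with $\theta=1/2$ gives
\[
\gap_{P^{(s)}}(z)\le2\gap_{P^{(s+1)}}(z)+\delta_s\qquad\text{for }s<S.
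\]
Also $\gap_{P^{(S)}}(z)\le aR_S^2=\delta_S$. Since $2^s\delta_s=ar^2/C$ for every $s$,
\[
\gap_P(z)\le\sum_{s=0}^S2^s\delta_s=\frac{a(S+1)}{C}\,r^2.\qedhere
\]
\end{proof}

\section{Proof of the final theorem}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:main_tech}]
It suffices to treat $\eps$ below a threshold that depends on $N$. Larger values are covered by running the method at the threshold and increasing $c_N$. Let $\ell=\log_2(1/\eps)$ and
\[
S=\big\lceil\sqrt{\ell\log\ell}\,\big\rceil,\qquad C=2^S,\qquad D=\Big\lceil\frac{\ell+2S}{S-\log_2(S+1)}\Big\rceil,\qquad k=6NCD.
\]
Then $D=O(\ell/S)$ and $D\log(S+1)=O(S)$.

Starting from $(B,\{0\},1)$, apply Proposition~\ref{prop:step} recursively to depth $D$, and solve the instances at that depth by Proposition~\ref{prop:base}. An instance at depth $d$ has rank at most $6NCd$ and radius at least $C^{-d}$. The instances at depth $D$ are therefore solved with quality
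\[
a=c_Nk\log(2kC^D)=C\cdot O_N(\ell^2),
\]
which is at most $C^2$ for small $\eps$. The top instance is solved with quality
\[
a\Big(\frac{S+1}{C}\Big)^D\le2^{\,2S-D(S-\log_2(S+1))}\le2^{-\ell}=\eps.
\]

It remains to count the queries. The definition of $D$ gives $SD\le\ell+3S+D\log_2(S+1)$. The number of instances at depth $D$ is thus at most
\[
(3NC)^D\le2^{\,\ell+3S+D\log_2(3N(S+1))}=\eps^{-1}2^{O_N(S)}.
\]
Each of them costs at most $(k+\log(2C^D))^{c_N}=2^{O_N(S)}$ queries. The further queries of Proposition~\ref{prop:step} number at most $2(3NC)^D$ over all depths. The total is $\eps^{-1}2^{O_N(S)}$, as claimed.
\end{proof}

\section{nSGDA with weight decay}\label{app:nsgda}

\begin{proof}[Proof of Theorem~\ref{thm:nsgda_tech}]
The iterates stay in $B$. Write $F^{(t)}=F(z^{(t)})$ and
\[
\Gamma_t=\gap_B(z^{(t)})=\ip{F^{(t)}}{z^{(t)}}+\textstyle\sum_i\|F_i^{(t)}\|.
\]
Each block moves by at most $2\gamma$ per step, so $\|F^{(t+1)}-F^{(t)}\|\le\sigma$, where $\sigma=2\sqrt N\gamma$.

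\paragraph{One window.} Let $1\le m\le t$ and $q=(1-\gamma)^m$. Unrolling the update gives $z^{(t)}=qz^{(t-m)}-(1-q)\bar n$, where $\bar n\in B$ is a convex combination of the vectors $n(z^{(s)})$ with $t-m\le s<t$. Let $v=z^{(t-m)}+\bar n$. Then
\[
z^{(t)}-z^{(t-m)}=-(1-q)v,\qquad z^{(t)}+\bar n=qv.
\]
Monotonicity and $-\bar n\in B$ give $\ip{F^{(t)}}v\le\ip{F^{(t-m)}}v\le\Gamma_{t-m}$. Therefore
\begin{equation}\label{eq:window}
\Gamma_t\le q\,\Gamma_{t-m}+\sum_i\xi_i,\qquad\xi_i=\|F_i^{(t)}\|-\ip{F_i^{(t)}}{\bar n_i}.
\end{equation}

For nonzero vectors $x,x'$,
\[
\|x\|-\Big\langle x,\frac{x'}{\|x'\|}\Big\rangle=\frac{\|x\|}2\Big\|\frac x{\|x\|}-\frac{x'}{\|x'\|}\Big\|^2\le\frac{2\|x-x'\|^2}{\|x\|}.
\]
The bound between the outer terms also holds when $x'=0$ and $x'/\|x'\|$ is replaced by $0$. Apply it with $x=F_i^{(t)}$ and $x'=F_i^{(s)}$, and average over $s$. Together with the trivial bound $\xi_i\le2\|F_i^{(t)}\|$, this gives
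\begin{equation}\label{eq:xi}
\xi_i\le2\min\big\{\|F_i^{(t)}\|,\ (\sigma m)^2/\|F_i^{(t)}\|\big\}.
\end{equation}

\paragraph{Choice of the window.} Let $t>1/\gamma$. The $N+1$ open intervals $(\sigma K^{2j-1},\sigma K^{2j+1})$, for $j=0,\dots,N$, are disjoint. One of them contains none of the $N$ numbers $\|F_i^{(t)}\|$. For this $j$, take $m=K^{2j}\le1/\gamma$. By \eqref{eq:xi}, $\xi_i\le2\sigma m/K$ for every $i$. Since $\gamma m\le1$, we have $1-q\ge\gamma m/2$. With $\beta=8N^{3/2}/K$, inequality \eqref{eq:window} becomes
\[
\Gamma_t\le q\,\Gamma_{t-m}+\frac{4N^{3/2}\gamma m}K\le q\,\Gamma_{t-m}+(1-q)\beta.
\]

We now prove $\Gamma_t\le\beta+4Ne^{1-\gamma t}$ by induction on $t$. For $t\le1/\gamma$ it follows from $\Gamma_t\le4N$. For $t>1/\gamma$ it follows from the last display, the bound at time $t-m$, and $q\le e^{-\gamma m}$.
\end{proof}

\section{Games with bounded gradients}\label{app:nonsmooth}

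\begin{proof}[Proof of Proposition~\ref{prop:nonsmooth}]
For $\delta>0$, let $H_\delta(u)=u^2/(2\delta)$ when $|u|\le\delta$ and $H_\delta(u)=|u|-\delta/2$ otherwise. For $a\in[0,1/2]$ and $s\in\{-1,1\}$, let
\[
f(x,y)=H_\delta(x-y-a)+\tfrac s2(x+y).
\]
This function is convex and $C^1$, and its partial derivatives are bounded by $3/2$. For both values of $s$, the block directions are $(1,-1)$ when $x-y\ge a+\delta$ and $(-1,1)$ when $x-y\le a-\delta$.

An adversary maintains an interval, initially $[0,1/2]$. If a query has $x-y$ at least the midpoint, the adversary answers $(1,-1)$ and keeps the left half. Otherwise it answers $(-1,1)$ and keeps the right half. When the method stops, write the remaining interval as $[a-\delta,a+\delta]$. All the answers are correct for these $a$ and $\delta$ and for both values of $s$.

Choose $s$ so that $s(x+y)\ge0$ at the output, which makes $f\ge0$ there. One of the points $(a-1,-1)$ and $(1,1-a)$ has $f=-(2-a)/2\le-3/4$.
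\end{proof}

\end{document}
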